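# Tight Bounds for Cut-Based Clustering on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times n$ similarity matrix must be observed to recover its clusters, when each cluster has minimal cut at least $c$ and each cut between clusters weighs at most $(1-\gamma)c$. We determine this budget up to absolute constants, for both adaptive and non-adaptive algorithms. At a fixed margin $\gamma$ and fixed confidence, no adaptive scheme improves on uniform sampling by more than a constant factor unless $c=n^{1-o(1)}$. At small margins adaptivity has a second effect: the cost of locating the candidate cuts and the cost of measuring them are added, whereas without adaptivity they are multiplied.

## 1 Introduction

When similarities are expensive to obtain, a clustering algorithm has to work from a small part of the similarity matrix. Shamir and Tishby [2] studied this problem for spectral clustering. Fetaya, Shamir and Ullman [1] also treated clusters defined by cuts alone, with no assumption on eigenvalues. For $k$ clusters with inner minimal cut $c$, separated by cuts lighter than $c/4$, they showed that $O\big(\frac{n^2}{c}(\ln n+k\ln\frac1\delta)\big)$ uniform samples succeed with probability $1-\delta$.

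They also gave two examples concerning adaptive sampling. In the first, $\Omega(n^2/c)$ queries are needed to see any edge of a cut. In the second, a union of two cliques, adaptivity lowers the budget from $\Theta(n\ln n)$ to $\Theta(n)$. The second example motivates their `CLUS2K` algorithm, and raises the question of which clusterable graphs allow such a saving.

We answer this question in terms of all the parameters. Let the cuts between clusters weigh at most $(1-\gamma)c$. For integers $c\ge1$, $k\ge2$, $n\ge100kc$, and all $0<\gamma\le1$ and $0<\delta\le\frac13$, the optimal budgets are

$$m_{\rm adaptive}=\Theta\left(\min\left\{n^2,\ \frac{n^2}{c}\left(\ln\frac nc+\frac1{\gamma^2}\ln\frac1\delta\right)\right\}\right),\tag{1}$$

$$m_{\text{non-adaptive}}=\Theta\left(\min\left\{n^2,\ \frac{n^2}{c}\left(\ln n+\frac1{\gamma^2}\ln\frac n{c\delta}\right)\right\}\right).\tag{2}$$

Neither depends on $k$. For fixed $\gamma,\delta$ and $c\ge\ln n$, adaptivity saves a factor of $\Theta(\ln n/\ln(n/c))$. The saving on two cliques therefore extends to all clusterable graphs with $c=\Omega(n)$, but no algorithm, `CLUS2K` included, saves more than a constant when $c\le n^{0.99}$. A small margin restores the saving: for $c\approx\sqrt n$ and $\gamma^{-2}=\ln n$, the two budgets have order $n^{3/2}\ln n$ and $n^{3/2}\ln^2n$.

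The closest later results concern estimating the minimal cut from local queries, which include degree and neighbor queries. Eden and Rosenbaum [5] proved a lower bound of $\Omega(|E|/c)$. Cheng et al. [7] raised it to $\Omega(\min\{|E|,|E|/(\gamma^2c)\})$ for relative error $\gamma$, and showed that the algorithm of Bishnu et al. [6] can match it up to logarithmic factors. The $\gamma^{-2}$ in our lower bounds is the expected analog of theirs. However, (1) and (2) differ by a factor of $O(\ln n)$, so bounds that hide logarithms cannot tell whether adaptivity helps.

Our $\ln(n/c)$ lower bound builds on Gu, Li and Xu [8, 9], who showed that connectivity needs $\Omega(N^2\ln N)$ queries on $N$ vertices under symmetric noise. The idea of hiding a balanced edge of a uniform spanning tree is theirs. We need it in a model that is more favorable to the algorithm, where a positive answer is always correct, and we give a short second-moment proof for that model.

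Our algorithms use the 2-out contraction of Ghaffari, Nowicki and Thorup [11] and Karger's sampling analysis [3]. As in [12], we list candidate cuts from a coarse sample and then measure them with a finer one. Done directly, this multiplies $\gamma^{-2}$ by a logarithm. The main new step removes that logarithm: we reduce the list to a laminar family, and test the whole family at the worst-case cost of testing one cut.

## 2 A Tight Guarantee for Uniform Sampling

Throughout, $G=(V,W)$ has $n$ vertices and weights in $[0,1]$. A query reveals the weight of one pair. We write $w(F)$ for the weight of a set of pairs, $w(S,T)$ for the weight between disjoint vertex sets, $\partial S$ for the pairs with exactly one endpoint in $S$, and $|\partial S|=w(\partial S)$.

**Assumption 2.1.** $V$ is partitioned into $k$ clusters of at least two vertices each. The graph induced on each cluster has minimal cut at least $c$. Every union of clusters $S$ has $|\partial S|\le(1-\gamma)c$.

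Assumption 3.4 of [1] corresponds to $\gamma>3/4$. A set that splits a cluster has $|\partial S|\ge c$, so $G$ and $c$ determine the clusters.

**Definition 2.1.** An algorithm *clusters with budget $m$* if it never makes more than $m$ queries and, on every graph satisfying Assumption 2.1, outputs the exact partition with probability at least $1-\delta$. It is *non-adaptive* if its queries do not depend on the answers.

We always take $c\ge1$, $0<\gamma\le1$ and $0<\delta\le\frac13$, and these parameters are known to the algorithm. Only queries are counted, and constants are not optimized. The upper bounds hold for every $k\ge1$, which need not be known. The lower bounds assume integers $c\ge1$, $k\ge2$, $n\ge100kc$, and hold even for binary weights and known $k$. Put

$$\Lambda=\ln\frac{n}{c\delta}.$$

Both upper bounds start from a short list of candidate clusters.

**Lemma 2.1.** With $O(n^2\Lambda/c)$ adaptive queries, one can construct a family $\mathcal K$ of at most $e^{O(\Lambda)}$ vertex sets that contains every cluster with probability at least $1-\delta$. The same can be done with $O(\frac{n^2}{c}\ln\frac n\delta)$ uniformly random queries.

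**Theorem 2.1.** Uniform sampling clusters with the budget in (2).

*Proof sketch.* Contracting two random edges at each vertex leaves $O(n/c)$ vertices and, with constant probability, merges no two clusters. The contracted graph has only polynomially many candidate clusters, which gives the lemma. One more sample measures all the candidates. The full proof is in Appendix A.

No other way of choosing the queries in advance does better.

**Theorem 2.2.** Every non-adaptive algorithm needs the budget in (2).

*Proof sketch.* The term $\ln n$ is needed to see an edge at every vertex. The term $\gamma^{-2}\ln(n/c)$ is needed to find which of about $n/c$ small cliques is attached slightly more weakly than the others. See Appendix B.

## 3 Lower Bounds for Adaptive Sampling

An adaptive algorithm can stop sampling at a vertex once it has found an edge there. One might hope to repeat this on larger and larger components and finish with $O(n^2/c)$ queries. This is impossible, even when there are no edges at all between the clusters.

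**Theorem 3.1.** Let $c\ge1$ be an integer and $n\ge100c$. Suppose a binary weighted graph has either one or two connected components, each with minimal cut at least $c$. Deciding which is the case, with error at most $\frac13$, takes $\Omega(\min\{n^2,\frac{n^2}{c}\ln\frac nc\})$ adaptive queries.

*Proof sketch.* Arrange $N\approx n/c$ cliques in a uniformly random tree, with $c$ random edges between adjacent cliques. About $\sqrt N$ of these links split the tree into two large pieces. One of them is likely to stay hidden $\ln N$ times longer than a typical link, and it could lie between any of $\Omega(N^2)$ pairs of cliques. See Appendix C.

Combining this with an example on three cliques gives the lower bound in (1).

**Theorem 3.2.** Every algorithm needs the budget in (1).

The proof of Theorem 3.1 also applies to the problem of Fotakis et al. [10], finding a spanning tree from edge queries with false negatives. Their general upper bound is $O(N^2\ln N)$ when all pairs of $N$ vertices are possible edges. Appendix C shows that this is optimal.

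## 4 Adaptive Sampling and the `UNCROSS` Algorithm

It remains to attain (1). The obstacle is the union bound over $\mathcal K$, which multiplies $\gamma^{-2}$ by $\ln|\mathcal K|$. We can avoid it when the candidates are *laminar*, meaning that any two are nested or disjoint. Call a set *light* if $|\partial S|\le(1-\gamma)c$ and *heavy* if $|\partial S|\ge c$.

**Theorem 4.1.** Let $\mathcal L$ be a given laminar family of nonempty vertex sets in any graph with weights in $[0,1]$, and let $c\le n$. Suppose every member has $|\partial S|\le2c$, at most three members are light, and the rest are heavy. Then $O\big(\frac{n^2}{\gamma^2c}\ln\frac1\delta\big)$ adaptive queries identify the light members with probability at least $1-\delta$.

*Proof sketch.* Order the vertices so that all members are intervals, and sample nearby pairs at a higher rate. Nearby pairs are few, so the cost rises by only a constant factor. For any fixed vertex, this sample estimates all the members containing it at once, however many there are. Repeated elimination then confines the remaining candidates to geometrically shrinking sets of vertices. See Appendix D.

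### 4.1 `UNCROSS` Algorithm

Two subsets $S,T$ of a set $B$ *cross in $B$* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $B\setminus(S\cup T)$ are all nonempty. A cut that crosses a cluster must split both the cluster and the rest of $B$. For a suitable $B$, this makes it heavier than $c$ by a constant factor, however small $\gamma$ is. A coarse sample can therefore remove all such cuts.

Below, a *rough estimate* comes from a fresh sample of all pairs at rate $K\Lambda/c$, with $K$ a large constant. The partition *generated* by a family of sets puts two vertices together when no member separates them.

**Algorithm 1: `UNCROSS`**

1. Construct the list $\mathcal K$ of Lemma 2.1 adaptively.
2. Roughly estimate $|\partial S|$ for every $S\in\mathcal K$. Partition $V$ into the *cells* generated by the sets with estimate at most $0.98c$.
3. For every $S\in\mathcal K$ properly contained in a cell $B$, roughly estimate $w(S,B\setminus S)$. Let $\mathcal F$ consist of those with estimate at most $1.1c$.
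4. Keep the members of $\mathcal F$ that cross no other member of $\mathcal F$ in their cell. Fix a root in each cell $B$, and replace each kept $S$ containing the root by $B\setminus S$. Call the resulting family $\mathcal L$.
5. Apply Theorem 4.1 to $\mathcal L$, treating weights between different cells as zero.
6. Output the partition generated by the cells and the light members of $\mathcal L$.

**Theorem 4.2.** `UNCROSS` clusters with budget $O\big(\frac{n^2}{c}(\ln\frac nc+\gamma^{-2}\ln\frac1\delta)\big)$.

The proof is in Appendix E. Since one can always read the whole matrix, this completes (1).

---

# Supplementary Material

## A Proofs of Lemma 2.1 and Theorem 2.1

The letter $K$ denotes a sufficiently large absolute constant, which may change between uses. In the upper bounds it is enough to obtain failure probability $O(\delta)$, since $\delta$ can then be rescaled.

To *sample a pair $e$ at rate $p$*, query it with probability $\min\{1,p\}$, independently of other pairs. Set $\tilde w_e=w_e/\min\{1,p\}$ if it was queried and $\tilde w_e=0$ otherwise.

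Call the sum of the sampling probabilities the *nominal cost*. If an algorithm is stopped before its nominal cost exceeds $b$, then the number $X$ of sampled pairs satisfies $\mathbb Ee^X\le e^{(e-1)b}$, even when the rates are chosen adaptively. Hence $X\le3b$ except with probability $e^{-b}$. All our budgets exceed $\ln\frac1\delta$. It therefore suffices to bound the nominal cost on the success event, and abort if either limit would be exceeded.

We use two standard facts.

**Lemma A.1.** Let $F_1\subseteq\dots\subseteq F_r$ be sets of pairs sampled at rate $p$, with $w(F_r)\le M$. For $0<a\le M$,

$$\Pr\Big(\max_i|\tilde w(F_i)-w(F_i)|\ge a\Big)\le2\exp\Big(-\frac{pa^2}{3M}\Big).$$

This is the maximal form of Bernstein's inequality [13]. The variables $\tilde w_e-w_e$ are independent, centered and bounded by $1/p$ in absolute value, and their variances sum to at most $M/p$.

**Lemma A.2** ([4])**.** A weighted graph with at most $N$ vertices and minimal cut at least $\lambda>0$ has at most $N^{2\alpha}$ cuts of weight at most $\alpha\lambda$, for each integer $\alpha\ge1$.

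Under Assumption 2.1, each vertex has weight at least $c$ to its own cluster. Thus clusters have more than $c$ vertices and $k\le n/c$. A uniformly random union of clusters cuts each between-cluster pair with probability $\frac12$, so the total between-cluster weight is at most $2c$.

An *attempt* at $v$ picks $u\in V$ uniformly, queries $w_{vu}$ (with $w_{vv}=0$), and accepts $u$ with probability $w_{vu}$. It accepts with probability $d_v/n\ge c/n$, where $d_v$ is the weighted degree. The accepted vertex equals any given $u$ with probability $w_{vu}/d_v\le1/c$.

A *contraction* makes attempts until every vertex has two accepted draws, and returns the partition $\Pi$ into connected components of the accepted pairs. Call $\Pi$ *pure* if each part lies inside a cluster. The next lemma and its proof are a weighted version of [11, Theorem 2.4].

**Lemma A.3.** With probability at least $2^{-17}$, a contraction is pure, has at most $N_0=2^{22}n/c$ parts, and uses at most $2^{19}n^2/c$ queries.

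*Proof.* Let $x_v$ be the fraction of $d_v$ that leaves the cluster of $v$. The leaving weight is at most $c$, so $x_v\le\frac12$. Also $\sum_vx_v\le2\cdot2c/c=4$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, the contraction is pure with probability

$$\prod_v(1-x_v)^2\ge2^{-16}.$$

Now explore the accepted draws starting from $v$. If exactly $s$ vertices are reachable, then $s+1$ of the $2s$ exposed draws land on vertices already discovered. For $s\le c/8$ this has probability at most

$$\binom{2s}{s+1}\Big(\frac sc\Big)^{s+1}\le\frac sc\,2^{-s}.$$

Summing over $s$, the vertex $v$ lies in a part of size at most $c/8$ with probability at most $2/c$. The expected number of parts is therefore at most $2n/c+8n/c$. The expected number of queries is at most $2n^2/c$. By Markov's inequality, each of the two limits is exceeded with probability at most $2^{-18}$. ∎

**Proof of Lemma 2.1.** Perform $R=\lceil2^{17}\ln\frac1\delta\rceil$ independent contractions, abandoning any that exceeds a limit in Lemma A.3. This costs $O(\frac{n^2}{c}\ln\frac1\delta)$ queries. With probability at least $1-\delta$, some retained contraction is pure.

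For the non-adaptive version, instead make $\lceil K\frac{n^2}{c}\ln\frac n\delta\rceil$ attempts, each at a uniformly random vertex. The number of accepted draws at each vertex is binomial with mean at least $K\ln\frac n\delta$. By the Chernoff bound, all vertices receive $2R$ draws except with probability $\delta$. These draws define the $R$ contractions, and we retain those with at most $N_0$ parts.

In both versions, next sample all pairs at rate $p=K\Lambda/c$. For a retained $\Pi$, call a nonempty union of parts *solid* if every division of it into two nonempty unions of parts cuts sampled weight at least $c/2$. Let $\mathcal K$ consist of all sets $S$ that are solid for some retained $\Pi$ and satisfy $\tilde w(\partial S)\le2c$.

*Size of the list.* Fix $\Pi$. The union of two intersecting solid sets is solid, because any division of the union divides one of them. Thus the maximal solid sets partition $V$ into at most $N_0$ classes. After its parts are contracted, each class has minimal cut at least $c/2$ in the sample. A listed set is either a class or one side of a cut of weight at most $2c$ within a class. Lemma A.2 with $\alpha=4$ gives

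$$|\mathcal K|\le RN_0(1+2N_0^8)=e^{O(\Lambda)}.$$

*The list contains the clusters.* Fix a pure retained $\Pi$ and a cluster $C$. Contracting the parts of $C$ leaves a single vertex or a graph with minimal cut at least $c$. For each integer $\alpha\ge1$, at most $N_0^{4\alpha}$ of its cuts have weight in $[\alpha c,(\alpha+1)c)$. By Lemma A.1, each of them loses half its weight with probability at most $2e^{-p\alpha c/12}$. Also $\tilde w(\partial C)>2c$ has probability at most $2e^{-pc/3}$. The probability that some cluster is missing is therefore at most

$$\frac nc\Big(2e^{-K\Lambda/3}+\sum_{\alpha\ge1}2N_0^{4\alpha}e^{-K\Lambda\alpha/12}\Big)\le\delta.\qquad∎$$

**Proof of Theorem 2.1.** Construct $\mathcal K$ non-adaptively, and take an independent sample of all pairs at rate $K\Lambda/(\gamma^2c)$. For each $S\in\mathcal K$, apply Lemma A.1 with $M=\max\{|\partial S|,c\}$ and $a=\gamma M/3$. Except with probability $\delta$, the listed sets with estimate below $(1-\gamma/2)c$ are exactly the listed unions of clusters. These include every cluster, so they generate the correct partition.

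The cost is $O\big(\frac{n^2}{c}(\ln\frac n\delta+\Lambda/\gamma^2)\big)$, as required. The law of the set of queried pairs is invariant under all permutations of the pairs, so it is uniform given its size. ∎

## B Proof of Theorem 2.2

In all the lower bounds we may take $k=2$ and $n\ge100c$. For larger $k$, set aside $k-2$ isolated cliques of $c+1$ vertices, which use at most $n/50$ vertices. We may also assume that no pair is queried twice. Write

$$g=\lceil\gamma c\rceil.$$

Then $0\le c-g\le(1-\gamma)c$, and either $g=1$ or $g\le2\gamma c$.

A *block* is the set of pairs between two disjoint vertex sets. A *link of size $b$* gives weight one to a uniformly random set of $b$ pairs in a block. Different links are independent, and all unspecified weights are zero.

By symmetry, the next answer in a block has the same conditional law whichever unqueried pair is chosen. We may therefore draw in advance a uniformly random binary string with $b$ ones for each link, and answer the $i$th query in its block by the $i$th symbol.

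**Lemma B.1.** Consider a block of $P\ge4c$ pairs and an integer $0\le L\le P/4$. Let $\mu_b$ be the law of the first $L$ answers for a link of size $b$. Then

$$\mu_c(0^L)\ge e^{-2cL/P},\qquad \mathrm{KL}(\mu_{c-g}\,\|\,\mu_c)\le\frac{12g^2L}{cP}.$$

*Proof.* We have $\mu_c(0^L)=\prod_{i=0}^{L-1}(1-\frac c{P-i})$ and $\frac c{P-i}\le\frac{4c}{3P}\le\frac13$. The first bound follows from $1-x\ge e^{-3x/2}$ on $[0,\frac13]$.

Suppose the first $i<L$ answers contain $X$ ones. The next answer is one with probability $a=\frac{c-g-X}{P-i}$ under $\mu_{c-g}$, and $a'=\frac{c-X}{P-i}\le\frac13$ under $\mu_c$. The divergence at this step is at most

$$\frac{(a-a')^2}{a'(1-a')}\le\frac{2g^2}{P(c-X)}.$$

Under $\mu_{c-g}$, the variable $X$ is hypergeometric with mean and variance at most $c/4$. Chebyshev's inequality gives $\Pr(X>c/2)\le4/c$. Since $c-X\ge g\ge1$, we get $\mathbb E\frac1{c-X}\le\frac2c+\frac4c$. The chain rule finishes the proof. ∎

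The term $\gamma^{-2}\ln\frac1\delta$ in (2) follows from Lemma C.2 below. We prove the other two terms separately.

**The term $\ln n$.** Take two cliques of $P=\lfloor n/3\rfloor$ vertices. Each remaining vertex independently chooses one of them uniformly and receives a link of size $c$ to it. The graph has two components, each with minimal cut at least $c$. Fix the algorithm's coins so that it succeeds with probability at least $\frac23$ on this distribution.

Let $L=\lfloor\frac P4\min\{1,\frac{\ln n}c\}\rfloor$, and suppose $m\le(L+1)n/6$. Then at least $n/6$ of the remaining vertices have at most $L$ queries to the cliques. By Lemma B.1, each of them shows only zeros with probability at least $n^{-1/2}$, whichever clique it chose. The best guess of its choice is thus wrong with probability at least $\frac12n^{-1/2}$.

Choices and observations are independent across vertices, so the probability of guessing all choices correctly is at most $e^{-\sqrt n/12}<\frac23$. This contradiction gives

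$$m>(L+1)n/6=\Omega\big(n^2\min\{1,\tfrac{\ln n}{c}\}\big).$$

**The term $\gamma^{-2}\ln\frac nc$.** We may assume that $n/c$ exceeds a large constant, since otherwise Lemma C.2 gives the bound. Take $N=\lfloor n/(2c+2)\rfloor$ cliques $X_1,\dots,X_N$ of $c+1$ vertices, and a clique $A$ on the remaining vertices. The block between $X_i$ and $A$ has $P=(c+1)|A|$ pairs, and $NP=\Omega(n^2)$.

In the reference input, every such block has a link of size $c$. In input $i$, the $i$th link has size $c-g$ instead. Input $i$ satisfies Assumption 2.1 with clusters $X_i$ and $V\setminus X_i$. Choose $i$ uniformly, and fix the coins so that the success probability is at least $\frac23$.

Let $L=\lfloor\frac P4\min\{1,\frac{c\ln N}{12g^2}\}\rfloor$, and suppose $m\le(L+1)N/6$. At least $5N/6$ blocks receive at most $L$ queries. Conditioned on $i$ being one of these, the success probability is at least $\frac12$. For each such $i$, Lemma B.1 bounds the divergence of the answers from their reference law by $\frac14\ln N$. This also bounds the mutual information between $i$ and the answers. Fano's inequality now gives

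$$\tfrac12\ln\tfrac{5N}6\le\tfrac14\ln N+\ln2,$$

which is false for large $N$. Hence $m=\Omega(n^2\min\{1,c\ln N/g^2\})$. This is $\Omega(n^2)$ if $g=1$, and is the required bound if $g\le2\gamma c$. ∎

## C Proofs of Theorems 3.1 and 3.2

Consider the following game on $N\ge3$ nodes. The input is a spanning forest with one or two components. Each pair of nodes holds a binary string. The strings of forest edges are drawn independently from a distribution $\mu$, and all other strings are zero. A query reads the next symbol of a chosen string. The goal is to decide whether the forest is connected.

**Lemma C.1.** There is an absolute constant $\kappa>0$ with the following property. Suppose a string from $\mu$ starts with $L$ zeros with probability $\theta\ge N^{-1/2}$. Then every algorithm making at most $(L+1)N^2/9$ queries errs with probability at least $\kappa$ on some forest.

*Proof.* Call a two-component forest *balanced* if both components have at least $N/3$ nodes. Call a tree edge balanced if deleting it leaves such a forest. Let $T$ be a uniformly random spanning tree of the complete graph, and let $M$ be its number of balanced edges. We first show that

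$$\mathbb EM=\Omega(\sqrt N),\qquad\mathbb EM^2=O(N).\tag{3}$$

By Cayley's formula,

$$\mathbb EM=\frac12\sum_{N/3\le a\le2N/3}\binom Na\frac{a^{a-1}(N-a)^{N-a-1}}{N^{N-2}}.$$

There are $\Omega(N)$ terms, and Stirling's formula shows that each is $\Theta(N^{-1/2})$.

A balanced edge separates at least a $\frac49$ fraction of all pairs of nodes, so $M$ is at most $\frac94$ times the average distance in $T$. By Jensen's inequality and symmetry, $\mathbb EM^2\le(\frac94)^2\,\mathbb ED^2$, where $D$ is the distance between two fixed nodes. A given path with $j$ edges lies in $(j+1)N^{N-j-2}$ trees. Therefore

$$\Pr(D=j)=\frac{j+1}N\prod_{i=2}^j\Big(1-\frac iN\Big)\le\frac{j+1}N\,e^{1-j^2/(2N)}.$$

Multiplying by $j^2$ and summing gives $\mathbb ED^2=O(N)$, which proves (3).

We may assume that the algorithm errs with probability at most $\frac13$ on each forest. Couple its runs on all forests by fixing its coins and drawing a string from $\mu$ for every pair, to be used whenever that pair is an edge. Call a pair *slow* if its drawn string starts with $L$ zeros.

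Fix a balanced forest $\Phi$. Let $J$ be the set of pairs joining its components, so that $2N^2/9\le|J|\le N^2/4$. The run on $\Phi$ answers "disconnected" with probability at least $\frac23$. It reads more than $L$ symbols from at most $N^2/9$ pairs, so at least $N^2/9$ pairs $e\in J$ are read at most $L$ times. If such an $e$ is slow, the run on the tree $\Phi+e$ is identical to the run on $\Phi$. The run on $\Phi$ is independent of the strings drawn for $J$, and so

$$\sum_{e\in J}\Pr(e\text{ is slow and the run on }\Phi+e\text{ errs})\ge\frac23\cdot\frac{N^2}9\,\theta\ge\frac\theta4|J|.$$

The pairs $(\Phi,e)$ correspond bijectively to trees with a marked balanced edge. Let $Z$ count the slow balanced edges of $T$, and let $\mathcal E$ be the event that the run on $T$ errs. Summing over $\Phi$ and dividing by $N^{N-2}$ gives

$$\mathbb E[Z\mathbf 1_{\mathcal E}]\ge\tfrac14\theta\,\mathbb EM.$$

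Given $T$, the variable $Z$ is binomial with parameters $M$ and $\theta$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E)\ge\frac{(\mathbb E[Z\mathbf 1_{\mathcal E}])^2}{\mathbb EZ^2}\ge\frac{(\theta\,\mathbb EM)^2}{16(\theta\,\mathbb EM+\theta^2\,\mathbb EM^2)}.$$

By (3) and $\theta\ge N^{-1/2}$, this is at least a positive absolute constant. ∎

**Proof of Theorem 3.1.** A majority vote over a constant number of repetitions reduces the error below $\kappa$.

Take $N=\lfloor n/(c+1)\rfloor$ cliques of $c+1$ vertices as the nodes. For each forest edge, put a link of size $c$ in the corresponding block of $P=(c+1)^2\ge4c$ pairs. Add the leftover vertices to the first clique, without including them in any block. Every cut of a component splits a clique or contains a whole link, so it weighs at least $c$.

Querying this graph is an instance of the game. For $L=\lfloor\frac P4\min\{1,\frac{\ln N}c\}\rfloor$, Lemma B.1 gives $\theta\ge N^{-1/2}$. By Lemma C.1, the number of queries is

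$$\Omega\big((L+1)N^2\big)=\Omega\Big(n^2\min\Big\{1,\frac{\ln(n/c)}c\Big\}\Big).\qquad∎$$

*Remark (false negatives).* In the model of [10], each query to a present edge independently returns zero with a fixed probability $q>0$, and absent edges always return zero. Lemma C.1 with $L=\lfloor\ln N/(2\ln(1/q))\rfloor$ shows that deciding connectivity needs $\Omega(N^2\ln N)$ queries. So does finding a spanning tree, since a proposed tree can be verified with $O(N\ln N)$ further queries.

**Lemma C.2.** Every clustering algorithm has budget $m=\Omega\big(\min\{n^2,\frac{n^2}{\gamma^2c}\ln\frac1\delta\}\big)$.

*Proof.* Partition $V$ into cliques $A,B,C$ with $|A|=|C|=\lfloor n/3\rfloor$. The blocks $AB$ and $BC$ each have $P\ge n^2/10$ pairs. Give their links sizes $(c,c-g)$ in the first input, $(c-g,c)$ in the second, and $(c-g,c-g)$ in a reference input. The first two satisfy Assumption 2.1, with the different partitions $\{A\cup B,C\}$ and $\{A,B\cup C\}$.

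We may assume $m\le P/4$. The output depends only on the coins and the first $m$ symbols of the two strings. On the reference input, one of the two partitions is output with probability at most $\frac12$. On its own input, it is output with probability at least $1-\delta$. The data processing inequality and Lemma B.1 give

$$\frac{12g^2m}{cP}\ge\frac12\ln\frac1{4\delta(1-\delta)}=\Omega\Big(\ln\frac1\delta\Big).$$

If $g=1$, then $m=\Omega(n^2)$. Otherwise use $g\le2\gamma c$. ∎

**Proof of Theorem 3.2.** A two-component graph from Theorem 3.1 satisfies Assumption 2.1 for every $\gamma$. Given a clustering algorithm with budget $m$, we decide connectivity as follows. Run it twice, and query $\lceil3n^2/c\rceil$ further independent uniform pairs. Answer "disconnected" if one of the outputs is a partition into two nonempty sets that is crossed by no edge among these further pairs.

On a two-component graph, this is correct with probability at least $\frac89$. On a graph with minimal cut at least $c$, it errs with probability at most $2e^{-6}$. Theorem 3.1 gives

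$$2m+\lceil3n^2/c\rceil=\Omega\Big(\min\Big\{n^2,\frac{n^2}c\ln\frac nc\Big\}\Big).$$

Lemma C.2 implies $m=\Omega(n^2/c)$, so the left side is $O(m)$. Adding this bound to that of Lemma C.2 proves the theorem. ∎

## D Proof of Theorem 4.1

Number the vertices recursively, starting from $V$. Within each set, first list its maximal proper subsets from $\mathcal L$ in order of decreasing size, and then its remaining vertices. This is the order associated with a heavy-path decomposition [14]. Every member of $\mathcal L$ becomes an interval, and the following property holds.

> $(*)$ If $S\subseteq T$ are members and $|T|<2|S|$, then $S$ and $T$ have the same first vertex.

Indeed, each set on the chain from $S$ to $T$ contains more than half of the next one, and so is listed first in it.

For $j\ge1$, let $\ell_j=n/2^j$, and let $E_j$ be the set of pairs $\{x,y\}$ with $\ell_j\le|x-y|<2\ell_j$. These sets partition all pairs. For $t\ge1$, a *$t$-sample* samples each pair in $E_j$ at rate

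$$p_j=\frac{Ktj^5}{\gamma^2c}.$$

A vertex lies in at most $4\ell_j$ pairs of $E_j$. The part of a $t$-sample that touches a vertex set $U$ therefore has nominal cost at most

$$\sum_j4|U|\ell_jp_j=O\Big(\frac{t\,|U|\,n}{\gamma^2c}\Big).\tag{4}$$

Call a vertex *bad* for a sample if some $S\in\mathcal L$ containing it has $\big|\tilde w(\partial S)-|\partial S|\big|\ge\gamma c/2$.

**Lemma D.1.** Each vertex is bad for a $t$-sample with probability at most $e^{-t}$.

*Proof.* The members containing the vertex form a chain. Fix $j$, and group these members by the value of $\lfloor|S|/\ell_j\rfloor$. There are at most $2^j+1$ groups. Let $S^-$ and $S^+$ be the smallest and largest sets in one group.

We claim that no pair of $E_j$ lies inside $S^+\setminus S^-$. In group zero, $S^+$ itself is an interval with fewer than $\ell_j$ vertices. In any other group $|S^+|<2|S^-|$, so by $(*)$ the difference $S^+\setminus S^-$ is an interval, and it has fewer than $\ell_j$ vertices. This proves the claim.

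Write $E_j(X,Y)$ for the pairs of $E_j$ between $X$ and $Y$. By the claim, every $S$ in the group satisfies

$$\partial S\cap E_j=E_j(S^-,V\setminus S)\ \sqcup\ E_j(S\setminus S^-,V\setminus S^+).$$

As $S$ grows, the first term decreases and stays inside $\partial S^-$. The second increases and stays inside $\partial S^+$. Each term thus ranges over a nested family of weight at most $2c$.

Apply Lemma A.1 to both families, with $M=2c$ and $a=\gamma c/(8j^2)$. The total failure probability over all groups and all $j$ is at most

$$\sum_{j\ge1}4(2^j+1)\,e^{-Ktj/384}\le e^{-t}.$$

Outside this event, every member of the chain has error at most $\sum_j2\gamma c/(8j^2)<\gamma c/2$. ∎

We now eliminate candidates in rounds, in the spirit of median elimination [15]. Initially all members of $\mathcal L$ are alive. In round $r=1,2,\dots$, let $U_r$ be the union of the alive sets and let $t_r=\ln(4^r/\delta)$.

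1. Take a fresh $t_r$-sample of the pairs touching $U_r$. These include the whole boundary of every alive set.
2. Discard every alive set whose estimate is at least $(1-\gamma/2)c$.
3. Among the remaining sets, declare light and remove those with $|S|\ge n2^{-r}$.

No set is alive after round $\lceil\log_2n\rceil$.

For the analysis, imagine that every round samples all pairs, and that the algorithm reads only those it needs. By Lemma D.1 and Markov's inequality, round $r$ has at least $n2^{-r}$ bad vertices with probability at most $\delta2^{-r}$. Choose one vertex in each light set. The probability that one of these is bad in round $r$ is at most $3\delta4^{-r}$. With probability at least $1-2\delta$, neither event occurs in any round. Assume this from now on.

A light set is never discarded, so it is eventually declared light. A heavy set that survives step 2 of round $r$ has estimation error greater than $\gamma c/2$, so all its vertices are bad. It therefore has fewer than $n2^{-r}$ vertices and is not declared light. The output is thus correct.

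After round $r$, the alive heavy sets together cover fewer than $n2^{-r}$ vertices. Each of the at most three alive light sets also has fewer than $n2^{-r}$ vertices. Hence $|U_{r+1}|\le4n2^{-r}$. By (4), the total nominal cost is

$$O\Big(\frac{n^2}{\gamma^2c}\sum_{r\ge1}2^{-r}\ln\frac{4^r}\delta\Big)=O\Big(\frac{n^2}{\gamma^2c}\ln\frac1\delta\Big).\qquad∎$$

## E Proof of Theorem 4.2

Assume that $\mathcal K$ contains every cluster. Steps 2 and 3 each estimate at most $e^{O(\Lambda)}$ weights, chosen independently of the sample used in that step. By Lemma A.1, except with probability $\delta$, every estimated set of pairs $F$ satisfies

$$|\tilde w(F)-w(F)|\le\max\{w(F),2c\}/200.$$

Thus weights up to $2c$ are estimated within $0.01c$, and larger weights have estimates above $1.99c$. Assume this as well.

**At most one cell contains several clusters.** Every set used to generate the cells has boundary at most $0.99c$, so it is a union of clusters. Hence the cells are unions of clusters. Every cluster with boundary at most $0.97c$ is among the generating sets, so it is a cell by itself.

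Call the other clusters *critical*. Two critical clusters $C,C'$ satisfy

$$2w(C,C')=|\partial C|+|\partial C'|-|\partial(C\cup C')|\ge0.94c.\tag{5}$$

If there were four critical clusters, each would have boundary at least $3\cdot0.47c>c$. So there are at most three. At most one cell therefore contains more than one cluster, and such a cell consists of two or three critical clusters.

**Clusters in that cell survive step 4.** Let $B$ be such a cell, and let $C\subset B$ be a cluster. Since $w(C,B\setminus C)\le c$, we have $C\in\mathcal F$. The set $B\setminus C$ is one cluster or the union of two critical clusters. By (5), the graph induced on it has minimal cut at least $0.47c$.

If $T$ crosses $C$ in $B$, then $T$ splits both $C$ and $B\setminus C$. Consequently

$$w(T,B\setminus T)\ge c+0.47c,$$

and $T\notin\mathcal F$. So $C$ is kept, and either $C$ or $B\setminus C$ belongs to $\mathcal L$.

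**Theorem 4.1 applies.** Two members of $\mathcal L$ in the same cell do not cross and both avoid its root, so they are nested or disjoint. Members in different cells are disjoint. Thus $\mathcal L$ is laminar.

Once the weights between cells are set to zero, every member has boundary at most $1.11c$. A member that splits a cluster is heavy, and a member that is a union of clusters is light. A light member must lie in the one cell with several clusters and avoid the cluster of its root. There are at most $2^2-1=3$ such sets.

Step 5 therefore finds exactly the light members, except with probability $\delta$. Neither they nor the cells split a cluster, and together they separate every two clusters. So the output is correct.

Steps 1–3 cost $O(n^2\Lambda/c)$, and step 5 costs $O(\frac{n^2}{\gamma^2c}\ln\frac1\delta)$. Since $\Lambda=\ln\frac nc+\ln\frac1\delta$ and $\gamma\le1$, the total is the claimed budget. ∎
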